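# A Short Proof of the Boundary Structure Inequalities for Cone-LP's

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Pataki's boundary structure inequalities, which hold at a complementary solution pair of a cone-LP when both the primal and the dual satisfy the Slater condition. The proof

- Includes the underlying theorems on the faces and tangent spaces of the feasible sets.
- Needs only the separation of a point from a convex cone, and a dimension count for two subspaces.
- Applies to every closed convex cone in a euclidean space. Niceness is not assumed, and neither is facial exposedness once strict complementarity is stated symmetrically.
- Corrects the original equality conditions, in which "primal" and "dual" are interchanged.

## 1 Introduction

We study the pair of cone-LP's

$$
(P)\quad \min\{\,\langle c,x\rangle \mid Ax=b,\ x\in K\,\},\qquad
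(D)\quad \max\{\,\langle b,y\rangle \mid A^*y+z=c,\ z\in K^*\,\}
$$

with the following data.

- $X$ and $Y$ are euclidean spaces of dimensions $n$ and $m$.
- $A:X\to Y$ is linear and onto. We write $L=\mathcal N(A)$, so that $L^\perp=\mathcal R(A^*)$.
- $K\subseteq X$ is a nonempty closed convex cone, and $K^*$ is its dual cone.

Pataki [7] described the faces and tangent spaces of the two feasible sets. His theory culminates in the *boundary structure inequalities* [7, Theorem 3.18], which tie together the dimensions of these objects at a complementary pair. We prove this theorem from first principles, along with the other general theorems leading up to it [7, Theorems 3.1, 3.2, 3.5 and 3.16].

The simplification comes from working with the cone of feasible directions itself, without computing its closure.

1. The two-sided feasible directions determine the minimal face, and an affine constraint merely intersects them with $L$. No calculus of relative interiors is needed.
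2. If $x^\circ$ is a Slater point and $d$ is orthogonal to the conjugate face at $\bar x$, then $(x^\circ-\bar x)+d$ is already a feasible direction of $K$ at $\bar x$. One separation proves this. It replaces the formulas for the tangent cone of $K$, the niceness assumption, and the intersection rule for tangent cones used in [7]. It also avoids the strong duality theorem, on which the later normal cone formula of [2] rests.
3. What remains is linear algebra: the inequalities express the inclusion of two subspaces, and the orthogonality of three.

One clause of [7, Theorem 3.18] is false as printed: the two uniqueness conditions in part (4) are interchanged. We prove the corrected clause, which is also what the computation in [7] yields. Example 3.8 refutes the printed one.

Section 2 fixes the notation. Subsections 3.1–3.3 contain the proof, subsection 3.4 rewrites the dual results in the variables $(y,z)$, and subsection 3.5 gives two examples. Section 4 discusses earlier work.

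## 2 Preliminaries

**Faces and directions** A convex subset $\Phi$ of a convex set $C$ is a *face* if it contains both endpoints of every segment in $C$ whose open part meets $\Phi$. The smallest face containing a set or point $S$ is $\operatorname{face}(S,C)$. We write $\operatorname{lin}$ and $\operatorname{aff}$ for the linear and affine hulls. For $x\in C$, the set

$$
\operatorname{dir}(x,C)=\{\,d\mid x+td\in C\text{ for some }t>0\,\}
$$

is a convex cone containing $C-x$. With $D=\operatorname{dir}(x,C)$, define the subspaces

$$
\operatorname{flat}(x,C)=D\cap -D,\qquad \tan(x,C)=\operatorname{cl}D\cap-\operatorname{cl}D .
$$

The second one is the *tangent space*.

**Separation** We use one result of convex analysis [8, Theorems 11.3 and 11.7].

> If $D$ is a nonempty convex cone, not necessarily closed, in a euclidean space $E$, and $p\in E\setminus D$, then some nonzero $w\in E$ satisfies $\langle w,p\rangle\le 0\le\langle w,d\rangle$ for all $d\in D$.

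We also use its standard consequence $K^{**}=K$ [8, Theorem 14.1], which makes the roles of $K$ and $K^*$ symmetric.

**Counting dimensions** For every subspace $S$ of $X$,

$$
\dim(S\cap L)=\dim S-m+\dim(S^\perp\cap L^\perp). \tag{2.1}
$$

Indeed, $\dim(S+L)$ equals both $\dim S+(n-m)-\dim(S\cap L)$ and $n-\dim(S^\perp\cap L^\perp)$.

**The two feasible sets** Throughout, $\bar x$ and $(\bar y,\bar z)$ are feasible for $(P)$ and $(D)$. Since $A^*$ is one-to-one, $(y,z)\mapsto z$ is an affine bijection from $\{A^*y+z=c\}$ onto $\bar z+L^\perp$. Such a map preserves faces, and its linear part preserves feasible directions and tangent spaces. Until subsection 3.4 we therefore identify a dual solution with its slack $z$, so that

$$
Feas(P)=K\cap(\bar x+L),\qquad Feas(D)=K^*\cap(\bar z+L^\perp).
$$

The phrase *by symmetry* refers to exchanging $(K,L,m,\bar x)$ with $(K^*,L^\perp,n-m,\bar z)$. The *Slater condition* for $(P)$ says that $Feas(P)$ meets the relative interior of $K$, and likewise for $(D)$ and $K^*$. The optimal sets are $Opt(P)$ and $Opt(D)$. We put

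$$
\begin{aligned}
F&=\operatorname{face}(\bar x,K), & \mathcal F&=\operatorname{face}(\bar x,Feas(P)), & \mathcal T&=\tan(\bar x,Feas(P)),\\
G&=\operatorname{face}(\bar z,K^*), & \mathcal G&=\operatorname{face}(\bar z,Feas(D)), & \mathcal U&=\tan(\bar z,Feas(D)).
\end{aligned}
$$

**Conjugate faces** Let $F^\triangle=K^*\cap F^\perp$ and $G^\triangle=K\cap G^\perp$. For $w\in K^*$, the set $K\cap w^\perp$ is a face of $K$, so it contains $F$ exactly when it contains $\bar x$. This and symmetry give

$$
F^\triangle=K^*\cap\bar x^\perp,\qquad G^\triangle=K\cap\bar z^\perp. \tag{2.2}
$$

We abbreviate $(F^\triangle)^\perp$ to $F^{\triangle\perp}$. The *residual subspace* is $\operatorname{res}F=(\operatorname{lin}F+\operatorname{lin}F^\triangle)^\perp$. Since $F\perp F^\triangle$, its dimension is $\dim F^{\triangle\perp}-\dim F$.

## 3 The proof

### 3.1 Faces and uniqueness

**Lemma 3.1** *Let $C$ be convex, $x\in C$, and $V=\operatorname{flat}(x,C)$. Then $\operatorname{face}(x,C)=C\cap(x+V)$, and the affine hull of this face is $x+V$.*

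**Proof** Let $\Phi=C\cap(x+V)$. If $u\in\Phi$, then $x-\epsilon(u-x)\in C$ for some $\epsilon>0$, so every face containing $x$ contains $u$.

To see that the convex set $\Phi$ is a face, let $u,u'\in C$ and $0<\mu<1$ satisfy $v:=\mu(u-x)+(1-\mu)(u'-x)\in V$. Then

$$
-\mu(u-x)=(1-\mu)(u'-x)-v\in\operatorname{dir}(x,C).
$$

Hence $u-x\in V$, and likewise $u'-x\in V$.

Finally, each $v\in V$ has $x+\epsilon v\in\Phi$ for some $\epsilon>0$, so $\operatorname{aff}\Phi=x+V$. □

**Theorem 3.2 (Faces)** *The following hold, as do the symmetric statements for $G$ and $\mathcal G$.*

1. $\mathcal F=F\cap(\bar x+L)$, $\ \operatorname{aff}\mathcal F=\bar x+(\operatorname{lin}F\cap L)$, *and* $F=\operatorname{face}(\mathcal F,K)$.
2. $\dim\mathcal F=\dim(\operatorname{lin}F\cap L)=\dim F-m+\dim(F^\perp\cap L^\perp)$.
3. *$\bar x$ is an extreme point of $Feas(P)$ iff* $\operatorname{lin}F\cap L=\{0\}$.

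**Proof** As $\bar x$ is the midpoint of $0$ and $2\bar x$, we have $0\in F$. Lemma 3.1 thus gives $\operatorname{flat}(\bar x,K)=\operatorname{lin}F$ and $F=K\cap\operatorname{lin}F$. By definition,

$$
\operatorname{dir}(\bar x,Feas(P))=\operatorname{dir}(\bar x,K)\cap L, \tag{3.1}
$$

so $\operatorname{flat}(\bar x,Feas(P))=\operatorname{lin}F\cap L$. Lemma 3.1 now gives the first two claims of (1), and the third follows from $\bar x\in\mathcal F\subseteq F$. Parts (2) and (3) follow from (1) and (2.1). □

**Definition 3.3** We call

- The pair $\bar x,\bar z$ *complementary* if $\langle\bar x,\bar z\rangle=0$, and *strictly complementary* if $G=F^\triangle$ and $F=G^\triangle$.
- $\bar x$ *nondegenerate* if $\operatorname{lin}F^\triangle\cap L^\perp=\{0\}$, and $\bar z$ *nondegenerate* if $\operatorname{lin}G^\triangle\cap L=\{0\}$.

In [7] the cone is facially exposed, that is, every face equals its second conjugate. Then $G=F^\triangle$ implies $F=G^\triangle$, so our strict complementarity agrees with the one defined there.

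**Theorem 3.4 (Uniqueness)** *For a complementary pair the following hold, as do the symmetric statements.*

1. $Opt(P)=G^\triangle\cap(\bar x+L)$. *Under strict complementarity,* $Opt(P)=\mathcal F$.
2. *If $\bar z$ is nondegenerate, then $\bar x$ is the only primal optimal solution, and $\dim G^{\triangle\perp}\ge n-m$.*
3. *If the pair is strictly complementary and $\bar x$ is the only primal optimal solution, then $\bar z$ is nondegenerate.*

**Proof** For feasible $x$ and $(y,z)$ we have $\langle c,x\rangle-\langle b,y\rangle=\langle x,z\rangle\ge0$. So the given pair is optimal, and a feasible $x$ is optimal iff $\langle x,\bar z\rangle=0$. With (2.2) and Theorem 3.2, this proves (1).

By (1), $Opt(P)\subseteq\bar x+(\operatorname{lin}G^\triangle\cap L)$, and under strict complementarity the right side is $\operatorname{aff}Opt(P)$. This proves (3) and the uniqueness in (2). Lastly, a subspace meeting $L$ only in $0$ has dimension at most $m$. □

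### 3.2 Tangent spaces

**Theorem 3.5 (Tangent Spaces)** *If $(P)$ satisfies the Slater condition, then*

$$
\mathcal T=F^{\triangle\perp}\cap L,\qquad \dim\mathcal T=\dim F^{\triangle\perp}-m+\dim(\operatorname{lin}F^\triangle\cap L^\perp).
$$

*By symmetry, if $(D)$ satisfies it, then*

$$
\mathcal U=G^{\triangle\perp}\cap L^\perp,\qquad \dim\mathcal U=\dim G^{\triangle\perp}-(n-m)+\dim(\operatorname{lin}G^\triangle\cap L).
$$

**Proof** By (2.1) it suffices to prove the formula for $\mathcal T$. Write $D=\operatorname{dir}(\bar x,K)$.

"$\subseteq$": Each $w\in F^\triangle$ is nonnegative on $K-\bar x$, hence on $\operatorname{cl}D$, so it vanishes on $\mathcal T$. Also $\mathcal T\subseteq L$ by (3.1).

"$\supseteq$": Take a feasible $x^\circ$ in the relative interior of $K$, and let $e=x^\circ-\bar x\in L$. We claim that

$$
e+d\in D\qquad\text{for all }d\in F^{\triangle\perp}. \tag{3.2}
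$$

Since $K^\perp\subseteq F^\triangle$, we have $d\in\operatorname{lin}K$. If (3.2) fails, separate $e+d$ from $D$ within $\operatorname{lin}K$. This gives a nonzero $w\in\operatorname{lin}K$ that is nonnegative on $D$ and has $\langle w,e+d\rangle\le0$.

The cone $D$ contains $K$ and $-\bar x$, so $w\in K^*\cap\bar x^\perp=F^\triangle$. Therefore

$$
\langle w,x^\circ\rangle=\langle w,e+d\rangle\le0 .
$$

But $x^\circ-\epsilon w\in K$ for small $\epsilon>0$, so $\langle w,x^\circ\rangle\ge\epsilon\|w\|^2>0$. This contradiction proves (3.2).

Now let $d\in F^{\triangle\perp}\cap L$ and $\epsilon>0$. Applying (3.2) to $\pm d/\epsilon$ gives

$$
\epsilon e\pm d\in D\cap L=\operatorname{dir}(\bar x,Feas(P)).
$$

Letting $\epsilon\to0$ shows that $d\in\mathcal T$. □

### 3.3 The inequalities

**Theorem 3.6 (Boundary Structure Inequalities)** *Let $(P)$ and $(D)$ satisfy the Slater condition, and let $\bar x$ and $(\bar y,\bar z)$ be complementary. Then*

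1. $\dim F-m+\dim\mathcal U\ \le\ \dim\mathcal F\ \le\ \dim G^\triangle-m+\dim\mathcal U$.
2. $\dim\mathcal F+(n-\dim\mathcal T)\ \ge\ \dim F+\dim F^\triangle+\dim[\operatorname{res}F\cap\mathcal R(A^*)]$.

*If the pair is strictly complementary, then also*

3. $\dim\mathcal U+\dim\mathcal T=\dim\mathcal F+\dim\mathcal G+\dim\operatorname{res}F$.
4. $\dim F^{\triangle\perp}-\dim\mathcal T\ \le\ m\ \le\ \dim F+\dim\mathcal U$.

*In (4), equality holds on the left iff the dual optimal solution is unique, and on the right iff the primal optimal solution is unique.*

**Proof of (1)** By (2.2), $G^\triangle$ is a face of $K$ containing $\bar x$, so $F\subseteq G^\triangle$. Hence $\mathcal U=G^{\triangle\perp}\cap L^\perp\subseteq F^\perp\cap L^\perp$. Using (2.1) for $S=\operatorname{lin}F$ and then for $S=\operatorname{lin}G^\triangle$,

$$
\dim F-m+\dim\mathcal U\ \le\ \dim(\operatorname{lin}F\cap L)\ \le\ \dim(\operatorname{lin}G^\triangle\cap L)\ =\ \dim G^\triangle-m+\dim\mathcal U .
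$$

The second term is $\dim\mathcal F$.

**Proof of (2)** Since $\mathcal T=F^{\triangle\perp}\cap L$, the three subspaces

$$
\operatorname{lin}F+\mathcal T,\qquad \operatorname{lin}F^\triangle,\qquad \operatorname{res}F\cap L^\perp
$$

are mutually orthogonal, so their dimensions add up to at most $n$. The first has dimension $\dim F+\dim\mathcal T-\dim\mathcal F$, because $\operatorname{lin}F\cap\mathcal T=\operatorname{lin}F\cap L$.

**Proof of (3) and (4)** As $F=G^\triangle$, the two bounds in (1) coincide. As $G=F^\triangle$, the last term in the formula for $\dim\mathcal T$ in Theorem 3.5 is $\dim\mathcal G$. These two observations read

$$
\dim\mathcal F=(\dim F+\dim\mathcal U)-m,\qquad \dim\mathcal G=m-(\dim F^{\triangle\perp}-\dim\mathcal T).
$$

Their sum is (3), and the nonnegativity of their left sides is (4). The equality conditions follow since $\mathcal F=Opt(P)$ and $\mathcal G=Opt(D)$ by Theorem 3.4. □

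**Remark 3.7** Under the hypotheses of (3), that identity is the dimension count of an orthogonal decomposition

$$
X=(\operatorname{lin}F+\mathcal T)\oplus(\operatorname{lin}G+\mathcal U).
$$

Indeed, $F\perp G$, $\mathcal T\subseteq G^\perp\cap L$ and $\mathcal U\subseteq F^\perp\cap L^\perp$, so the summands are orthogonal. Their dimensions are $\dim F+\dim\mathcal T-\dim\mathcal F$ and $\dim G+\dim\mathcal U-\dim\mathcal G$, and (3) says that these add up to $n$.

### 3.4 Restoring the variable $y$

Let $H=\{(y,z)\mid A^*y+z=c\}$. Pulling back along the bijection $H\to\bar z+L^\perp$ changes no dimension, and puts the dual formulas in the form used in [7]:

$$
\mathcal G=(Y\times G)\cap H,\qquad \operatorname{aff}\mathcal G=(Y\times\operatorname{lin}G)\cap H .
$$

Under the Slater condition for $(D)$ we also get

$$
\mathcal U=(Y\times G^{\triangle\perp})\cap\mathcal N(A^*,I).
$$

By Lemma 3.1, $Y\times G$ is the smallest face of $Y\times K^*$ containing $(\bar y,\bar z)$. It contains $\mathcal G$, so it equals $\operatorname{face}(\mathcal G,Y\times K^*)$.

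### 3.5 Two examples

**Example 3.8 (The equality conditions)** Let $K=\mathbb R^2_+$, $Ax=x_1+x_2$, $b=1$ and $c=0$. Both problems satisfy the Slater condition. The pair $\bar x=(\tfrac12,\tfrac12)$, $(\bar y,\bar z)=(0,0)$ is strictly complementary, with $F=K$, $G=\{0\}$, $\dim\mathcal T=1$ and $\dim\mathcal U=0$.

Part (4) reads $1\le1\le2$. The dual optimum is unique, while every primal feasible point is optimal. So equality on the left corresponds to dual uniqueness, and both conditions printed in [7, Theorem 3.18(4)] fail here. □

**Example 3.9 (The Slater assumption cannot be omitted)** Let $K$ be the cone of $2\times2$ positive semidefinite matrices, $Ax=x_{22}$, $b=0$ and $c=\operatorname{Diag}(0,1)$. Neither problem satisfies the Slater condition.

The pair $\bar x=\operatorname{Diag}(1,0)$, $(\bar y,\bar z)=(0,c)$ is strictly complementary, and the feasible sets are the rays through $\bar x$ and $\bar z$. Each of $\mathcal F,\mathcal G,\mathcal T,\mathcal U$ and $\operatorname{res}F$ has dimension one, so (3) would read $2=3$. □

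## 4 Literature

**For Section 2** The framework and notation are those of Pataki [7], who also uses the count (2.1).

**For Subsection 3.1** Theorems 3.2 and 3.4 are from [7], and the proof of Theorem 3.4 is essentially the one given there. The description of the minimal face in Lemma 3.1 is Proposition 2.4 of Díaz Millán and Roshchina [3]. Their proof passes through a planar lemma on segments, which we replace by one identity in the cone of feasible directions.

The description of the faces of an intersection goes back to Dubins [4]; see also Weis [11]. Scott [9] derives it in general by intersecting cones of directions, the same idea as in (3.1). Nondegeneracy for semidefinite programs was studied by Alizadeh, Haeberly and Overton [1].

**For Subsection 3.2** Theorem 3.5 is proved in [7] for nice cones, using the intersection rule for tangent cones from [5]. The closest later result that we know is Proposition 1 of de Carli Silva and Tunçel [2]. For pointed cones with nonempty interior, it computes the normal cone of the feasible set by strong duality, and Theorem 3.5 follows for such cones by taking orthogonal complements.

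That niceness is not needed to compute $\tan(\bar x,K)$ can also be read off from the standard polarity facts in Lourenço [6, Lemma 1]. Tilting a direction toward a Slater point is a classical device; see [8, Theorems 6.1 and 6.5]. Our contribution here is to reduce the whole theorem to the single inclusion (3.2).

**For Subsection 3.3** The inequalities are due to Pataki [7], and part (1) extends an identity of Tijssen and Sierksma [10] for linear programs. Our derivations of the lower bound in (1), and of (3) and (4), are condensed forms of his. The inclusion that gives the upper bound in (1), and the orthogonality that gives (2), replace his comparisons of differences of dimensions.
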